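# Lagrange Networks of Any Size Can Follow a Moving Leader among Unknown Obstacles without Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers followers with uncertain Lagrange dynamics that must stay connected to a leader moving among unknown obstacles. The leader has a known speed bound, never waits, and may cross the group or its own path any number of times. We show that the task can be done without communication, with actuator and sensor requirements that do not depend on the number of followers.

The followers start at rest in a connected and separated configuration. The initial links and the leader's path keep a positive clearance, and sensing is limited by distance only. The followers share a clock and measure their own positions and velocities with small errors. One of them is designated to watch the leader.

Two algorithms are given. The first needs only an arbitrarily small range margin, a top speed arbitrarily close to the leader's, and a force of optimal order. It maintains connectivity and a positive but unquantified separation between followers. Velocities match to a prescribed tolerance if the leader's velocity converges. They match up to a constant delay if the leader keeps making headway with bounded acceleration. The second algorithm gives an explicit separation and error tolerance, proportional to the initial spacing and clearance. It needs a larger sensing radius and faster followers, and does not match velocities. With larger actuators and more accurate sensors, both algorithms also avoid collisions with a physical leader.

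## 1 Introduction

Flocking asks a group of agents to stay together, avoid collisions and align their velocities using local information [1,2]. A leader of varying velocity, seen by only some followers, was treated for integrator agents in [3]. Ghapani, Mei, Ren and Song [4] solved this problem for Lagrange agents with unknown parameters, using sensing alone.

Their solution preserves every initial link by an unbounded potential, and it assumes free space and exact measurements. Keeping every link is not an option among obstacles, since a cycle of links can be caught on a pillar (Section 4). The group must give up links as it moves. A follower that receives no messages must then decide which links it can lose without splitting the group, and it must do so in bounded time however large the group is.

Existing results meet parts of this need. Bounded actuation from rest is treated in [5] for consensus with a fixed set of links. Links can be deleted safely in [6,7], but the agents exchange messages. The closest control result is that of Sakai, Fukushima and Matsuno [8], who drop links by local rules without data transmission. There the safety constraints also restrict the leader's motion. In [9,10] the followers form a prescribed chain. For discrete robots, [11] maintains a chain of relays to an explorer, with relays supplied by a base. The algorithms in [12,13] move robots along trees and use local signals. To our knowledge, no earlier result keeps an arbitrary connected group of any size behind a leader that does not cooperate, among arbitrary obstacles and without messages.

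It is not enough for each follower to retrace the path of a neighbor. Branches of the group must merge without a growing backlog. A leader that circles repeatedly would pile up arbitrarily many followers in one place. Copying errors would also accumulate along the group.

We handle these problems with one rule, in which each follower remembers only the trail to the nearest follower ahead of it. The results have the following features, under the assumptions of Section 2.

1. The obstacles are arbitrary, provided that the initial links and the leader's path have clearance. Once the initial links are chosen, the followers never need to sense them.
2. The speed, the force, the separation and the tolerated measurement error are independent of the number of followers. Theorem 3.2 uses nearly minimal actuation and matches velocities approximately, but its separation is not estimated. Theorem 3.4 gives an explicit separation with faster followers and a larger sensing radius.
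3. No follower knows the size of the group, its graph or the leader's future motion.

These results do not contain those of [4], which allow arbitrary initial velocities and give exact matching in free space. Our followers start at rest, and a leader that travels far draws them into a single file.

Some ingredients are borrowed. Moving into a place vacated by a parent is used in [12,13]. The fact that the last exits of a walk form a tree rooted at the walker underlies the proof of the Markov chain tree theorem in [14]. The inner loop is a standard boundary-layer design [15]. The new step is to keep the last-exit tree consistent by observation alone, with bounded gaps, while its root moves arbitrarily.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $|\cdot|$ is the maximum norm, and $\mathbf 1$ is the vector of ones. A hat marks a measured quantity. Floors of vectors are taken componentwise.

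## 2 Background

### 2.1 Lagrange Dynamics

The leader is agent $0$. Its position $q_0(t)\in\mathbb R^p$, $p\ge2$, is continuously differentiable, with $\|\dot q_0\|\le V$. The followers obey
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=u_i,\qquad i=1,\dots,n. \tag{1}$$
The functions in (1) are unknown and have the usual properties:

- (P1) $k_{\underline M}I\le M_i\le k_{\overline M}I$, $\|C_i\|\le k_C\|\dot q_i\|$ and $\|g_i\|\le k_g$, with known constants.
- (P2) $\dot M_i-2C_i$ is skew symmetric.

Put $\kappa=(k_{\overline M}/k_{\underline M})^{1/2}$. The leader is virtual until Section 3.4, so only collisions of followers matter.

### 2.2 Graphs and Sensing

Two agents are adjacent in the *proximity graph* if their distance is less than $R$. Time is divided into rounds of length $\tau$, round $k$ being $[k\tau,(k+1)\tau]$.

**Assumption 2.1.** The followers share a clock, a coordinate frame and the design constants. Each measures its own position and velocity, and the relative position and velocity of every adjacent agent. The errors are arbitrary measurable signals, bounded in norm by $\epsilon$ for positions and $\epsilon/\tau$ for velocities, where $\epsilon>0$ is known. The leader and follower 1 can be recognized. The other followers carry no identifiers.

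We call follower 1 the *pilot* and the others *ordinary*.

**Assumption 2.2.** The followers start at rest. There is a connected undirected graph $G_0$ on the followers, and each knows which of the agents around it at $t=0$ are its neighbors in $G_0$.

The *initial links* are the segments $[q_i(0),q_j(0)]$ for the edges of $G_0$, together with $[q_1(0),q_0(0)]$. Let $\mathcal K$ be the union of these links and the leader's path. We will keep all followers near $\mathcal K$. They therefore avoid every obstacle from which $\mathcal K$ has the corresponding clearance.

Each follower generates a reference $\bar q_i$, forms $s_i=\dot q_i-\dot{\bar q}_i+(q_i-\bar q_i)/\tau$ from its measurements, and applies
$$u_i=-\beta\,\frac{\hat s_i}{\max\{\|\hat s_i\|,\mu\}},\qquad \mu=\frac{2\epsilon}{\tau}. \tag{2}$$

**Lemma 2.3.** Let $\bar q_i$ have a Lipschitz derivative, with $\|\dot{\bar q}_i\|\le\bar V$, $\|\ddot{\bar q}_i\|\le A$, $\bar q_i(0)=\hat q_i(0)$ and $\dot{\bar q}_i(0)=0$. Suppose $12\kappa\epsilon/\tau\le\min\{\bar V,A\tau\}$, and take $\beta=4k_{\overline M}A+8k_C\bar V^2+2k_g$. Then, for all time, $\|u_i\|\le\beta$ and
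$$\|q_i-\bar q_i\|\le4\kappa\epsilon,\qquad \|\dot q_i-\dot{\bar q}_i\|\le8\kappa\epsilon/\tau .$$

*Proof:* Drop the index. Put $e=q-\bar q$, $v=\dot{\bar q}-e/\tau$, $E=\frac12s^TMs$ and $E^*=2k_{\overline M}\mu^2$. Then $\|\hat s-s\|\le\mu$ and $E(0)<E^*$.

While $E\le2E^*$ we have $\|s\|\le6\kappa\epsilon/\tau$. Since $\dot e=s-e/\tau$, this gives $\|e\|\le6\kappa\epsilon$ and $\|\dot e\|\le12\kappa\epsilon/\tau$. Hence $\|\dot q\|,\|v\|\le2\bar V$ and $\|\dot v\|\le2A$. By (P1) and (P2),
$$\dot E=s^T(u-M\dot v-Cv-g)\le s^Tu+\tfrac12\beta\|s\|.$$
If also $E\ge E^*$, then $\|s\|\ge2\mu$. So $\|\hat s\|\ge\mu$, the angle between $s$ and $\hat s$ is at most $\pi/6$, and $\dot E\le0$. Thus $E\le E^*$ always. This gives $\|s\|\le4\kappa\epsilon/\tau$ and the stated bounds. ∎

## 3 Main Results

We first give a discrete rule that decides where each follower goes. We then realize it in two ways.

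### 3.1 The trail rule

The points of a lattice $h\mathbb Z^p$ are called *sites*. At the start of round $k\ge1$, follower $i$ *occupies* a site $c_i(k)$. Several followers may occupy one site. The pilot changes site arbitrarily.

For each neighbor $j$ in $G_0$, an ordinary follower $i$ holds an *approach*. This is a sequence of distinct sites from $c_i(1)$ to $c_j(1)$ with between $1$ and $L-1$ steps, where $L\ge2$. All sites of an approach except the last are *private* to $i$. We require:

- (S) No site is private to two followers, and $c_1(1)$ is private to none.

An ordinary follower is initially *asleep*. Once *awake*, it holds a *list* of sites $(b_0,\dots,b_\nu)$ that starts at its own site. The moves in each round must satisfy:

- (M1) An ordinary follower moves only if it is awake and $\nu\ge2$, and then it moves to $b_1$.
- (M2) At most one ordinary follower leaves any site.
- (M3) If a follower has $\nu\ge2$, then its site $b_1$ is occupied after the round.

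After the moves, each ordinary follower updates its state:

- (U1) A sleeping follower wakes if, on one of its approaches, a follower has just left the last site or the pilot occupies another site. It takes one such approach as its list.
- (U2) An awake follower deletes $b_0$ if it has moved. If a follower has just left the last site of the list, the site to which that follower went is appended.
- (U3) If the pilot occupies the first site of the list, only that site is kept. Otherwise the list is cut at the earliest occupied entry after the first, which becomes its last entry.

**Lemma 3.1.** Under (S) and (M1)–(M3), the updates are well defined, and the following hold for every motion of the pilot.

(a) Every list has $\nu\le L$. Its last site is occupied and its interior sites are empty. It has $\nu=0$ exactly when the pilot occupies $b_0$. Lists with the same first site coincide.

(b) Every step of a list is a step of an approach or an earlier move of the pilot. For any $k_0$, all but finitely many moves of the ordinary followers repeat moves made by the pilot after round $k_0$.

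(c) Every ordinary follower is joined to the pilot by a chain of followers in which consecutive members occupy the two ends of a list or of an approach.

(d) Suppose that the sites $c_1(k)$, $k\ge k_0$, are distinct and that follower $i$ moves infinitely often. Then $c_i(k)=c_1(k-d_i)$ for all large $k$, with a constant $0\le d_i\le(n-1)L$.

*Proof:* For the analysis only, we *mark* some sites and give them stamps. The pilot's site has stamp $\infty$. Every other marked site has an integer stamp and an arrow to another site. At $k=1$ only the pilot's site is marked. The marks change in two ways.

- Suppose the pilot moves from $c$ to $c'$ in round $k$. Then $c$ gets stamp $k$ and an arrow to $c'$. The site $c'$ is marked, gets stamp $\infty$, and loses any arrow it had.
- Suppose a follower wakes. Each of its private sites that is in its updated list, other than as the last entry, is marked and gets an arrow to the next entry. These sites get negative stamps that increase along the list and lie below all stamps in use.

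We prove three statements by induction on $k$.

- (I1) Every arrow points to a marked site with a larger stamp.
- (I2) Lists consist of marked sites and follow arrows. The last site is occupied, the interior sites are empty, and $\nu=0$ exactly when the pilot occupies $b_0$.
- (I3) The private sites of a sleeping follower are unmarked, and no follower has left the last site of any of its approaches.

They hold at $k=1$ by (S). Assume them at $k$. By (I2) and (M1), an ordinary follower moves only along an arrow, to an empty site, and never from the pilot's site. With (M2), at most one follower leaves each site, so (U2) is well defined.

The last site of a list was occupied at the start of the round. For a newly chosen approach this follows from (I3). After (U2) the last site is therefore occupied again. If the list then has a single entry, the pilot is still there. So (U3) is well defined and produces a list of the form in (I2).

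The pilot's move preserves (I1), because $k$ exceeds all earlier finite stamps. Consider a follower that was already awake. After (U2), each step of its list is an old arrow or the pilot's latest move. The only arrow that disappears starts at the pilot's new site, and (U3) removes every step that starts there. So the list follows the new arrows.

Now consider a follower that wakes. Its private sites were unmarked, so no other ordinary follower has moved onto them. If the pilot is on a site of the chosen approach other than the last, the list ends there. Otherwise a follower has just left the last site, which is therefore marked. The list then contains the whole approach and possibly one further step, which is an arrow as above. In both cases the new arrows lead to a marked site with a larger stamp. This proves (I1) and (I2). Statement (I3) follows from (U1) and (S).

(a) A new list has $\nu\le L$. If $\nu\le1$, the next value is at most 2. If $\nu\ge2$ and the follower moves, $\nu$ does not increase. If $\nu\ge2$ and it does not move, (M3) and (U3) reduce $\nu$ to at most 1. The other claims follow from (I2).

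(b) The first claim holds for every arrow. Suppose a follower moves in round $k$ along an arrow whose tail has stamp $x<k$. Its new site has a larger stamp, and any finite stamp given to that site later is at least $k$. So its successive moves use strictly increasing stamps. Only finitely many stamps not exceeding $k_0$ are ever issued.

(c) The last site of a list is marked, so its occupants are awake or the pilot. Passing from list to list increases the stamp until the pilot's site is reached. For a sleeping follower, take a path in $G_0$ toward the pilot, and stop at the first follower that is awake or is the pilot. By (I3), all followers on this part of the path occupy their initial sites.

(d) By (b), follower $i$ eventually occupies $c_1(k-d(k))$ for some $k-d(k)\ge k_0$. From there the arrows lead through $c_1(k-d(k)+1),\dots,c_1(k)$, and they never change. The integer $d(k)$ is nondecreasing, since the follower takes at most one step per round. At most $n-1$ lists join it to the pilot, so $d(k)\le(n-1)L$. Hence $d(k)$ is eventually constant. ∎

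### 3.2 Flocking with nearly minimal actuation

Let $0<\delta\le R/2$ be the margin of the initial configuration. Choose a tolerance $0<\zeta\le\delta/R$ and a period $0<\tau\le\delta/(12V)$, and put
$$\ell=V\tau,\quad m=\Big\lceil\frac{6\sqrt p\,R}{\delta}\Big\rceil+1,\quad h=\frac{\zeta\ell}{4\sqrt p\,m},\quad L=\Big\lceil\frac{R-\delta}{\ell}\Big\rceil+2,\quad J=\Big\lceil\frac{2\ell}{h}\Big\rceil .$$
To *subdivide* a segment means to cut it into the least number of equal parts of length at most $\ell$. The algorithm has four parts.

*Approaches.* Follower $i$ computes $\gamma_i=\lfloor2\sqrt p\,\hat q_i(0)/\delta\rfloor$ and the sublattice $\Lambda_i=h(\gamma_i+m\mathbb Z^p)$. It takes $c_i(1)$ to be the point of $\Lambda_i$ nearest to $\hat q_i(0)$. To form its approach to $j$, it subdivides $[c_i(1),c_j(1)]$ and rounds the interior points to $\Lambda_i$.

*Pilot.* Let $P_0,\dots,P_N$ subdivide $[c_1(1),\hat q_0(0)]$, and let $P_{N+k}=\hat q_0(k\tau)$. Then
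$$c_1(k)=\text{the site nearest to }P_{k-1}. \tag{3}$$

*Moves.* Ordinary followers that enter a site together form a queue, ordered lexicographically by the sites they came from. An awake follower moves to $b_1$ exactly when $\nu\ge2$ and it is first among the ordinary followers at its site.

*References.* The *label* $\lambda_i(k)$ of an ordinary follower consists of $c_i(k)/h$ modulo $4J+1$ and the displacement of its last move, taken as zero before the first move. The pilot has one fixed label of its own. A common table assigns to each of the finitely many labels an offset $o(\lambda)$ with $\|o(\lambda)\|\le h/8$. Put
$$z_i(-1)=z_i(0)=\hat q_i(0),\qquad z_i(k)=c_i(k)+o(\lambda_i(k))\quad(k\ge1).$$
For $t=(k+\phi)\tau$ with $0\le\phi\le1$, the reference is
$$\bar q_i(t)=\tfrac12(1-\phi)^2z_i(k-1)+\big(\tfrac12+\phi-\phi^2\big)z_i(k)+\tfrac12\phi^2z_i(k+1). \tag{4}$$
It is tracked by (2), with $\bar V=(1+\zeta/2)V$ and $A=3V/\tau$. The curve (4) is continuously differentiable and satisfies
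$$\bar q_j(k\tau)+\tfrac\tau2\dot{\bar q}_j(k\tau)=z_j(k),\qquad \bar q_j(k\tau)-\tfrac\tau2\dot{\bar q}_j(k\tau)=z_j(k-1). \tag{5}$$
An observer finds the present and previous sites of follower $j$ by evaluating (5) on its measurements and rounding.

**Theorem 3.2.** Let Assumptions 2.1 and 2.2 hold. Suppose that the agents start at least $\delta$ apart and that the initial links have length at most $R-\delta$. There are an offset table and a number $r>0$, depending only on $p,R,\delta,\zeta$ and $\ell$, such that the following hold whenever $\epsilon\le r/(8\kappa)$, for every $n$ and every leader.

(i) The proximity graph is always connected. The followers stay within $\delta/4$ of $\mathcal K$ and at least $r$ apart.

(ii) For all time,
$$\|\dot q_i\|\le(1+\zeta)V,\qquad \|u_i\|\le12k_{\overline M}V/\tau+13k_CV^2+2k_g .$$

(iii) Suppose that, from some time on, $\|\ddot q_0\|\le\sigma$ and the leader makes headway, in the sense that
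$$\|q_0(t)-q_0(t')\|\ge\zeta V|t-t'|. \tag{6}$$
Then there are constants $T_i\in[0,nR/V]$ such that, for all large $t$,
$$\|\dot q_i(t)-\dot q_0(t-T_i)\|\le\zeta V+2\sigma\tau .$$

(iv) If $\dot q_0(t)$ converges, then $\limsup_{t\to\infty}\|\dot q_i(t)-\dot q_0(t)\|\le3\zeta V$.

*Proof:* The number $r$ chosen in Step 3 satisfies $r\le h/16$, so $\kappa\epsilon\le h/128$. Note also that $\zeta\le1/2$ and $m\ge17$.

*Step 1: approaches.* Every point lies within $\sqrt p\,mh/2=\zeta\ell/8$ of $\Lambda_i$. In particular, $\|c_i(1)-q_i(0)\|\le\ell/8$. Each subdivided segment thus has at most $L-1$ parts, each of length at least $\ell/2$. The sites of an approach are therefore distinct. Every step of an approach, and every move of the pilot, has length at most $(1+\zeta/4)\ell$.

The initial separation gives $\gamma_i\ne\gamma_j$ for $i\ne j$. If $\Lambda_i$ meets $\Lambda_j$, then $|\gamma_i-\gamma_j|\ge m$, and so
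$$|\hat q_i(0)-\hat q_j(0)|>\frac{(m-1)\delta}{2\sqrt p}\ge3R .$$
The initial and private sites of $i$ lie in $\Lambda_i$, within $R$ of $\hat q_i(0)$. Hence (S) holds.

*Step 2: the rule is executed correctly.* We use induction on the rounds, applying Lemma 3.1 to the rounds already executed.

Ordinary followers enter only empty sites, so those that share a site entered it together. They came from different sites by (M2), so the queue is well defined. Conditions (M1) and (M2) are then immediate. Followers at one site have the same list, which gives (M3).

By Lemma 3.1(b), $\|z_i(k+1)-z_i(k)\|\le(1+\zeta/2)\ell$. Thus (4) obeys the bounds $\bar V$ and $A$, and Lemma 2.3 applies. During round $k\ge1$,
$$\|q_i(t)-c_i(k)\|\le2\ell . \tag{7}$$
The same bound holds in round 0 with $c_i(1)$.

For its update, follower $i$ needs to see only followers whose sites are within $L+1$ steps of its own. Since $(L+1)\ell\le R-\delta+4\ell$, the distance to any of them is at most
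$$(L+1)(1+\zeta/4)\ell+4\ell\le R-\delta+8\ell+\zeta R/4<R . \tag{8}$$
So it sees them all. Measurement and tracking errors change (5) by at most $11\kappa\epsilon<h/8$, and the offset is at most $h/8$. Rounding therefore returns the exact sites.

During round $k\ge1$ we have $\|P_{k-1}-q_0(t)\|\le(N+2)\ell+2\epsilon$, with $N\le L-1$. By (3) and (7), the pilot is within $(L+4)\ell<R$ of the leader. It is also in range during round 0, so it can evaluate (3). This closes the induction.

Connectivity now follows from Lemma 3.1(c), (7) and (8). Every occupied site is on an approach or has been visited by the pilot, so it is within $\ell$ of $\mathcal K$. By (7), the followers stay within $3\ell\le\delta/4$ of $\mathcal K$. Lemma 2.3 gives (ii), since $8\kappa\epsilon/\tau\le\zeta V/4$.

*Step 3: separation.* In rounds 0 and 1 the references are at least $\delta-5\ell$ apart. Consider a round $k\ge2$ and two followers $i\ne j$, with $i$ ordinary. If $|c_i(k)-c_j(k)|>3Jh$, their references are at least $2\ell$ apart.

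Otherwise we claim that $\lambda=\lambda_i(k)$ differs from $\lambda_j(k')$ for $k'=k-1,k,k+1$. Suppose that equality holds. Then $j$ is ordinary. Since $|c_j(k')-c_i(k)|\le4Jh$, equality of the residues gives $c_j(k')=c_i(k)$. Neither follower can enter a site that the other occupies at the start of a round. So at index $\min\{k,k'\}$ both occupy that site, with the same label. But followers that share a site came from different sites, so their labels differ. This proves the claim.

By (4), the difference $\bar q_i-\bar q_j$ during the round is determined by the table, five differences of sites and six labels. Call the last two items the *pattern*. There are finitely many patterns, and their number does not depend on $n$. For each pattern that has the property just proved,
$$\bar q_i-\bar q_j=B(\phi)\,o(\lambda)+F(\phi),\qquad B(\phi)\ge\tfrac12 .$$
Here $B$ and $F$ are polynomials in $\phi$, and $F$ does not involve $o(\lambda)$.

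Fix all the other offsets. The difference vanishes for some $\phi\in[0,1]$ only if $o(\lambda)$ lies on the smooth curve $-F/B$. This curve has measure zero because $p\ge2$. By Fubini's theorem, almost every table makes the difference nonzero for all these patterns and all $\phi$. Fix such a table. By compactness the norm of the difference has a positive minimum. Let $2r$ be the smaller of this minimum and $h/8$. The tracking errors are at most $4\kappa\epsilon\le r/2$, so the followers stay at least $r$ apart. This completes (i).

*Step 4: velocities.* For $k\ge N+1$, the site $c_1(k)$, with any offset added, lies within $\sqrt p\,h\le\zeta\ell/8$ of $q_0((k-N-1)\tau)$.

Under (6), the pilot's sites are therefore eventually distinct. The leader goes to infinity, so by connectivity every follower moves infinitely often. By Lemma 3.1(d), for large $k$,
$$\|z_i(k)-q_0(k\tau-T_i)\|\le\zeta\ell/8,\qquad T_i=(d_i+N+1)\tau\le nL\tau\le nR/V .$$
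By (4), $\dot{\bar q}_i(t)$ is a convex combination of two consecutive difference quotients of $z_i$. It is thus within $\zeta V/4$ of an average of $\dot q_0$ over times within $2\tau$ of $t-T_i$. Adding the tracking error proves (iii).

Now let $\dot q_0\to v$. If $\|v\|>\zeta V$, then (6) holds from some time on, and the averages above tend to $v$. If $\|v\|\le\zeta V$, use Lemma 3.1(b). Every sufficiently late move repeats a late move of the pilot, so $\limsup\|\dot q_i\|\le\|v\|+\zeta V/2$. In both cases (iv) follows. ∎

**Remark 3.3.** With $\tau=\delta/(12V)$, the inertial part of the force bound is of order $V^2/\delta$. This order and the speed bound are essentially the best possible (Section 4). In contrast, $r$ comes from a general-position argument and may be extremely small. What the theorem asserts is that $r$, and with it the tolerated error, does not shrink as $n$ grows.

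Errors do not accumulate because each observer rounds them away, which uses absolute positions. There is thus no conflict with the string instability theorem of [16], which concerns purely relative feedback.

### 3.3 Following with agents of substantial size

We now trade speed for an explicit separation. Suppose that the agents start at least $2h$ apart in the maximum norm, and that the initial links have length at most $\rho$. Put
$$\ell=h,\qquad \tau=h/V,\qquad L=2,\qquad J=\lceil\rho/h\rceil+2 .$$

At a site $c$, an ordinary follower rests at $c+\frac h3\mathbf 1$ and the pilot rests at $c-\frac h3\mathbf 1$. In round 0 each follower goes straight to the nearest rest point of its kind, which defines $c_i(1)$. An approach is the single step $(c_i(1),c_j(1))$. The pilot uses (3).

Each later round is divided into $(2J+2)^p+1$ equal slots. One belongs to the pilot. The others correspond to the residues of $c_i(k)/h$ modulo $2J+2$. In its slot, an awake follower with $\nu\ge2$ moves to $b_1$, unless another ordinary follower is already there.

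A move from $c$ to $c'$ has three parts. The reference goes from the rest point to $c$. It then follows grid lines monotonically to $c'$, staying within $h/2$ of $[c,c']$ in the maximum norm; rounding the points of the segment gives such a path. Finally it goes to the new rest point. The slot is divided equally among at most $pJ+2$ straight pieces. Each piece is traversed from rest to rest with piecewise constant acceleration, and the reference is tracked by (2).

**Theorem 3.4.** Let Assumptions 2.1 and 2.2 hold, with the initial conditions above. Suppose that $R\ge\sqrt p\,(4\rho+14h)$ and $\epsilon\le h/(100\kappa)$. Then, for every $n$ and every leader:

(i) The proximity graph is always connected.

(ii) In the maximum norm, the followers stay within $3h$ of $\mathcal K$ and at least $h/4$ apart.

(iii) Their speeds are at most $C_p(\rho/h)^{p+1}V$, where $C_p$ depends only on $p$. Their inputs are bounded independently of $n$.

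*Proof:* The timing of the pieces gives bounds $\bar V$ and $A$ that satisfy Lemma 2.3. This proves (iii) and bounds the tracking error by $h/25$.

In round 0 the references stay at least $h-2\epsilon>2h/3$ apart. So the initial sites are distinct, which is (S). Each is within $h$ of the initial position in the maximum norm. Every step therefore has maximum norm at most $Jh$.

Two followers with the same slot start from sites at least $(2J+2)h$ apart. Each reference stays within $(J+\frac13)h$ of its starting site. So these references stay more than $h$ apart and have different destinations. It follows that ordinary followers never share a site, which gives (M2). Condition (M1) is immediate. If a follower is blocked, its site $b_1$ was entered during this round and stays occupied. This gives (M3).

All references are at rest between slots. The error in reading a rest point is at most $2\epsilon+h/25<h/6$, so sites are read exactly. When an ordinary follower leaves a site, its destination is the only site within $Jh$ that gains an ordinary follower in that slot. The pilot is recognized directly.

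The followers that must be read, and consecutive members of the chains in Lemma 3.1(c), are within $(4J+1)h<R/\sqrt p$ in the maximum norm. As in Step 2 above, the pilot stays within $\rho+8\sqrt p\,h<R$ of the leader. By induction on the rounds, the rule is executed correctly and (i) holds.

Every point of a grid line has a coordinate in $h\mathbb Z$, because $p\ge2$. It is therefore at least $h/3$ from every rest point. The segment from a site to one of its rest points is also at least $h/3$ from every other rest point. So the followers stay at least $h/3-2h/25>h/4$ apart.

Finally, an approach step lies within $h$ of $\mathcal K$, and a pilot step lies within $3h/2$. The references thus stay within $2h$ of $\mathcal K$, which completes (ii). ∎

**Remark 3.5.** These followers move in a stop-and-go manner, so Theorem 3.4 makes no claim about velocity matching.

### 3.4 A physical leader

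A physical leader may drive straight at a follower. A small sidestep deals with this.

**Corollary 3.6.** In either theorem, let $r$ be the guaranteed separation and put $a=r/12$. If $\epsilon\le a/(128\kappa)$, the algorithm can be modified so that every follower also stays at least $a/32$ from the leader. The conclusions on connectivity, separation and distance to $\mathcal K$ remain valid. The speed and input bounds increase but remain independent of $n$. Parts (iii) and (iv) of Theorem 3.2 hold at the times when the follower is not sidestepping.

*Proof:* Let $W$ bound $\|\dot q_0-\dot{\bar q}_i\|$. Choose $\theta$ dividing $\tau$ with $W\theta\le a/16$. Add to $\bar q_i$ an offset $w_i$, with $w_i(0)=0$, that rests at a corner of the square $[0,a]^2\times\{0\}^{p-2}$ at every multiple of $\theta$. Put $y=q_0-\bar q_i-w_i$. When the leader is in range, $y$ is measured with error less than $a/16$.

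We maintain $|y|\ge a/4$ at the multiples of $\theta$. This holds initially. If the leader is out of range or $|\hat y|\ge3a/8$, hold $w_i$ fixed. Then $|y|\ge a/4$ throughout the next interval.

Otherwise let $\alpha$ be a coordinate in which $\hat y$ has the largest magnitude, so that $|y_\alpha|\ge a/8$. Move $w_i$ from rest to rest along an edge of the square in a direction $\alpha'\in\{1,2\}\setminus\{\alpha\}$. During the move $|y_\alpha|\ge a/16$. At its end,
$$|y_{\alpha'}|\ge a-7a/16-a/16=a/2 .$$

Lemma 2.3, with larger $\bar V$ and $A$, bounds the tracking error by $a/32$. This gives the separation from the leader. The original references were at least $4r/3$ apart, so the followers remain at least $r$ apart. We have $\dot w_i(k\tau)=0$, and $\|w_i\|\le h/30$ is within the slack of the decoding, range and clearance estimates. The rest of each proof is unchanged. ∎

## 4 Examples

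Three planar examples show what no controller can achieve, even a centralized one with exact measurements. Take unit masses, $\ddot q_i=u_i$.

*Actuation.* Let one follower start at rest at distance $R-\delta$ from a leader that moves directly away at speed $V$. A speed limit below $V$ eventually breaks the link. If $\|u_1\|\le\beta$, then by time $V/\beta$ the distance has grown by at least $V^2/(2\beta)$. So $\beta>V^2/(2\delta)$ is necessary, as claimed in Remark 3.3.

*Links must be given up.* Let the obstacle be the disc of radius $R$ about the origin, and let a cycle of initial links wind around it. A segment shorter than $R$ with both ends outside the disc cannot contain the origin. If all links are preserved, the winding number is constant. The origin then stays in the convex hull of the cycle, so the leader can never be farther than $nR$ from it. Hence no controller that preserves every initial link, as those of [4] do, can follow a departing leader.

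*Exact velocity matching can be impossible.* Let the leader run at constant speed around a circle of radius $D$ about the origin. Let the free space consist of the points within $2\delta$ of that circle. Place the followers along the circle at spacing $\delta$, with $D$ large enough.

Suppose that $\dot q_i-\dot q_0\to0$. For large $t$, the vector $x=q_i-q_0$ changes by $o(1)$ during one lap. At some moment of the lap $q_0$ points in the direction of $x(t)$, and then $\|q_i\|=D+\|x(t)\|+o(1)$. So $\limsup\|q_i-q_0\|\le2\delta$. If all followers match velocities in this sense and stay $r$ apart, comparing areas gives $n\le(1+4\delta/r)^2$. For larger groups, the velocity objective of [4] must therefore be weakened or restricted to some leaders.

## 5 Conclusions

A connected group of uncertain Lagrange agents, starting at rest, can follow a leader of bounded speed through any environment in which the leader and the initial links have clearance. It needs a common clock, absolute position and velocity measurements, and one designated follower, but no messages. None of its actuator or sensor requirements grows with the size of the group.

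Nearly minimal actuation with approximate velocity matching was obtained by one algorithm, and an explicit separation by another. Obtaining both at once remains open. So do occlusion by obstacles, and re-forming a compact flock after a narrow passage.

## References

[1] C. W. Reynolds, Flocks, herds and schools: a distributed behavioral model, *Computer Graphics* 21(4), 1987.

[2] R. Olfati-Saber, Flocking for multi-agent dynamic systems: algorithms and theory, *IEEE Trans. Automatic Control* 51(3), 2006.

[3] Y. Cao, W. Ren, Distributed coordinated tracking with reduced interaction via a variable structure approach, *IEEE Trans. Automatic Control* 57(1), 2012.

[4] S. Ghapani, J. Mei, W. Ren, Y. Song, Fully distributed flocking with a moving leader for Lagrange networks with parametric uncertainties, *Automatica* 67, 2016; arXiv:1507.04778.

[5] Y. Yang, D. Constantinescu, Y. Shi, Connectivity-preserving consensus of multi-agent systems with bounded actuation, arXiv:1803.09309.

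[6] M. M. Zavlanos, G. J. Pappas, Distributed connectivity control of mobile networks, *IEEE Trans. Robotics* 24(6), 2008.

[7] P. Robuffo Giordano, A. Franchi, C. Secchi, H. H. Bülthoff, A passivity-based decentralized strategy for generalized connectivity maintenance, *Int. J. Robotics Research* 32(3), 2013.

[8] D. Sakai, H. Fukushima, F. Matsuno, Leader–follower navigation in obstacle environments while preserving connectivity without data transmission, *IEEE Trans. Control Systems Technology* 26(4), 2018.

[9] D. Panagou, V. Kumar, Cooperative visibility maintenance for leader–follower formations in obstacle environments, *IEEE Trans. Robotics* 30(4), 2014.

[10] Communication-free formation-aware safe navigation for leader-follower formations, arXiv:2612.10048.

[11] J. Kutyłowski, F. Meyer auf der Heide, Optimal strategies for maintaining a chain of relays between an explorer and a base camp, *Theoretical Computer Science* 410, 2009.

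[12] T.-R. Hsiang, E. M. Arkin, M. A. Bender, S. P. Fekete, J. S. B. Mitchell, Algorithms for rapidly dispersing robot swarms in unknown environments, *Algorithmic Foundations of Robotics V*, 2004.

[13] Z. Derakhshandeh, R. Gmyr, A. W. Richa, C. Scheideler, T. Strothmann, An algorithmic framework for shape formation problems in self-organizing particle systems, *Proc. NANOCOM*, 2015.

[14] V. Anantharam, P. Tsoucas, A proof of the Markov chain tree theorem, *Statistics & Probability Letters* 8, 1989.

[15] J.-J. E. Slotine, W. Li, *Applied Nonlinear Control*, Prentice Hall, 1991.

[16] A. Farnam, A. Sarlette, Towards a comprehensive impossibility result for string stability, arXiv:1804.04858.
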